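# The Price of Decentralization with Bounded Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized block building, each builder fills a sub-block of limited size from the transactions that reach it in time, without seeing what the others received. When sub-blocks are unlimited, selfish builder placement is known to cost at most a factor of 2. We determine the cost when they are bounded, relative to a planner who places the builders and sees all their mempools. In our model, fees are exogenous, order flow may be arbitrarily correlated, and receptions are independent given the order flow. Each builder sees the origin and emission time of what it receives, but not the choices of other builders.

We show that the worst-case price of decentralization with $K$ builders is $\Theta(K^{1/3})$. Every equilibrium under equal fee splitting meets the upper bound. The lower bound holds for every protocol without communication inside the round, so no reward rule avoids it. In the worst case, $\Theta(k^{3/2})$ selfish builders are necessary and sufficient to recover any fixed fraction, less than one, of the welfare of $k$ coordinated builders. We also prove a dichotomy for latencies that increase with shortest-path distance. Over any family of network topologies, the worst-case price is $O(\log K)$ if the family excludes a minor, and $\Theta(K^{1/3})$ otherwise. The logarithmic case includes latencies that increase with distance on the globe.

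## 1 Introduction

Multi-builder protocols divide a block among several builders, who construct their sub-blocks at the same time. These builders lack two things that a single operator of the same machines would have: a common objective and a common view of the pending transactions.

Öz, Wu, Correia, Yang, Mazorra, and Leonardos [1] measured the cost of the first. In their *builder region game*, builders choose locations, latency determines which transactions they receive, and each fee is split equally among the builders that include it. They proved a tight factor-2 bound on the Price of Anarchy, which they call the *price of decentralization*. Their builders have unlimited capacity and include everything they receive, so the missing common view costs nothing. They point out that capacity limits may make the loss worse.

With bounded sub-blocks, a builder must choose among its transactions. The right choice depends on which of them other builders will take, and hence on what else those builders received. Existing analyses of this choice assume a shared mempool [3], or mempools that are common knowledge [2]. Garimidi, Heimbach, and Roughgarden propose removing the latter assumption as a direction for future work [2, footnote 3]. The assumption is hard to maintain for geographically dispersed builders, whose purpose is to receive different transactions.

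We therefore study location choice, bounded capacity, and private mempools together (cf. Section 2). We ask whether the price of decentralization remains constant and, if it does not, whether better rewards, more builders, or the geometry of the network can contain it. Our contributions are as follows (cf. Section 3).

- **The price is $\Theta(K^{1/3})$.** Under equal splitting, every equilibrium is within a factor $O(K^{1/3})$ of the centralized optimum. This holds for every capacity, every latency distribution, and every distribution of order flow. On some instances, every communication-free protocol loses a factor $\Omega(K^{1/3})$. Equal splitting is thus worst-case optimal up to a constant among all reward rules.

- **Participation can replace coordination, at a rate we determine.** With $32k^{3/2}/\varepsilon^2$ selfish builders, every equilibrium obtains a $1-2\varepsilon$ fraction of the welfare of $k$ coordinated builders. With $o(k^{3/2})$ builders, no communication-free protocol guarantees a constant fraction.

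- **Network topology gives a dichotomy.** Suppose that latency increases stochastically with shortest-path distance. For planar networks, and for any family that excludes a fixed minor, the price is $O(\log K)$. For every other family, the worst case is $\Theta(K^{1/3})$.

Two further results show what drives these rates. The price is constant for Poisson order flow. It rises to order $\sqrt K$ if builders cannot see where and when transactions originated.

| Setting | Loss with $K$ builders | Builders needed for a constant fraction of the welfare of $k$ coordinated ones |
|---|---|---|
| Any latencies, any order flow | $\Theta(K^{1/3})$ | $\Theta(k^{3/2})$ |
| Fixed excluded minor, any order flow | $O(\log K)$ | $O(k\log k)$ |
| Any latencies, Poisson order flow | at most $2e/(e-1)$ | $O(k)$ |
| Origins and emission times hidden | $\Theta(\sqrt K)$ | $\Theta(k^2)$ |

In the table, upper bounds hold for every equal-split equilibrium, and lower bounds hold for every communication-free protocol.

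### 1.1 Related work

**Geography of block building.** We build on the model of Öz et al. [1]. Babel, Milionis, and Xue [6] and Moallemi, Pai, Robinson, and Schlegel [7] also study the geography of concurrent proposers. Our subject is the loss that arises when location choice is followed by transaction selection under private information.

**Fee mechanisms for concurrent proposers.** Garimidi et al. [2] obtain a $1-1/e$ welfare guarantee with bounded sub-blocks and strategic users. Their producers know all mempools and coordinate on a Pareto-dominant equilibrium. Theorem 7 shows that no constant guarantee survives when mempools are private. Saraf et al. [3] compare fee rules for a shared mempool, and Milionis and Babel [8] give a Bayesian analysis of fee mechanisms in a large-market limit. We take fees as given.

**Efficiency under private information.** The closest general bound is due to Fujii [4]. For submodular welfare with $K$ players and correlated types, he shows that the worst-case gap between local and centralized decisions is $\Theta(\sqrt K)$. Dobzinski, Nisan, and Oren [5] obtain essentially the same rate for matching with short simultaneous messages. Fujii's theorem, applied to the planner's placement, yields an $O(\sqrt K)$ bound for finite instances of our game.

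The latency model carries additional information, because the origin of a transaction tells a builder which other regions can receive it. We show that this lowers the exponent from $1/2$ to exactly $1/3$. Our lower bound hides a useful item among decoys, as in [5]. It must also make their sets of receivers indistinguishable, in the spirit of lower bounds for local algorithms [11].

**Techniques.** Our equilibrium argument starts from the deviation inequality behind valid utility games and smoothness [9, 10]. The network bound uses Clarkson–Shor sampling [12] and is modeled on shallow cuttings [13]. It also uses the standard fact that contracting Voronoi cells produces a minor; see, for example, [14]. The Poisson bound is an ex-ante relaxation argument, and its constant is the correlation gap from [15].

## 2 Model

### 2.1 Order flow, regions, and private mempools

There are $K$ builders, a finite set $\mathcal R$ of regions, and a round of length $\Delta$. We write $[k]=\{1,\dots,k\}$.

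A transaction $j$ consists of an origin $x_j\in\mathcal R$, an emission time $t_j\in[0,\Delta]$, a value $V_j>0$, and an identifier. The *order flow* $\mathcal J$ is a random finite set of transactions with distinct identifiers and finite expected total value. Its distribution is otherwise arbitrary. For example, one market event may trigger many sources at once.

Let $D_{x\to i}$ be the random latency from region $x$ to region $i$. A builder in region $i$ receives $j$ in time with probability
$$q_j(i):=\Pr(D_{x_j\to i}\le \Delta-t_j).$$
Given $\mathcal J$, receptions are independent across builders, as in [1], and also across transactions. Deterministic latencies are a special case.

The transactions that a builder receives form its *mempool*. The builder sees all four attributes of each of them. The latency distributions and the distribution of $\mathcal J$ are known.

### 2.2 Capacity, value sharing, and welfare

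Each sub-block holds at most $C\ge1$ transactions. A *strategy* consists of a region and a *selection rule*, which maps each mempool to a subset of size at most $C$. Builders choose their strategies simultaneously.

A *communication-free profile* is a random vector of $K$ strategies, drawn independently of the order flow and the receptions. This covers private and shared randomness, an agreed placement, and assignments of transactions by hash.

Let $n_j$ be the number of builders that include $j$. Under the *equal-split rule*, each of them earns $V_j/n_j$. We write $u_b$ for the expected earnings of builder $b$. Welfare is
$$W:=\mathbb E\Big[\sum_{j\in\mathcal J}V_j\,\mathbf 1\{n_j\ge1\}\Big]=\sum_b u_b .$$

### 2.3 Equilibrium and centralized optimum

An *equilibrium* is a communication-free profile in which no builder gains by switching to an independently drawn strategy. This is a coarse correlated equilibrium, so our upper bounds cover pure and mixed Nash equilibria.

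The harmonic potential $\mathbb E\big[\sum_jV_j\sum_{\ell=1}^{n_j}1/\ell\big]$ of [1] remains exact, since removing builder $b$ lowers it by $u_b$. Hence a pure Nash equilibrium exists whenever $\mathcal J$ has finite support.

A *planner with $k$ builders* chooses regions $s_1^*,\dots,s_k^*$ before the round. It then sees all $k$ mempools and selects the $k$ sub-blocks jointly. Each sub-block must come from its own builder's mempool and have size at most $C$. We may assume that each transaction is assigned to at most one builder. Let $\mathrm{OPT}_k$ be the planner's optimal expected welfare. Keeping the $k$ builders with the largest expected contributions shows that
$$\mathrm{OPT}_K\le \frac Kk\,\mathrm{OPT}_k\qquad(k\le K).\tag{1}$$

The *price of decentralization* is
$$\mathrm{PoA}:=\frac{\mathrm{OPT}_K}{\inf W},$$
where the infimum is over equilibria with $K$ builders. When capacity never binds, $\mathrm{OPT}_K$ is the benchmark of [1].

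## 3 Efficiency, Participation, and Network Structure

We first reduce welfare bounds to the design of a single deviation. We then apply the reduction to general latencies and to networks with an excluded minor. All proofs are in Appendix A.

### 3.1 Welfare bounds via hub schemes

Fix an equilibrium, and let $f_j:=\Pr(n_j\ge1\mid\mathcal J)$ be the probability that it covers $j$.

**Lemma 1 (Deviation inequality).** *Consider any randomized strategy of a single builder, and let $\pi_j$ be the probability, given $\mathcal J$, that it includes $j$. Then*
$$\mathbb E\Big[\sum_{j\in\mathcal J}V_j\,\pi_j(1-f_j)\Big]\le \frac WK .$$

**Corollary 2 (Cost of incentives).** *Every equilibrium has at least half the welfare of any communication-free profile with $K$ builders.*

Thus the factor 2 of [1] still bounds the cost of selfishness. Any further loss comes from private information.

**Remark 3 (Other sharing rules).** Our upper bounds use the sharing rule only through Lemma 1. The lemma also holds when fees are pooled equally among all builders [2], and when only a sole includer is paid [3].

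To compare an equilibrium with the planner, fix an optimal placement and assignment for $k$ builders. Let $\mathcal A$ be a set of pairs $(j,b)$, where $j$ is a possible transaction and $b\in[k]$. Let $\mathrm{OPT}(\mathcal A)$ be the expected value that the planner assigns along pairs in $\mathcal A$, and put
$$a_j(b):=q_j(s_b^*)\,\mathbf 1\{(j,b)\in\mathcal A\}.$$

**Definition 4 (Hub scheme).** A *hub scheme* for $\mathcal A$ is a finite set of hubs. Each hub $h$ has a region $s(h)$ and a size $m(h)>0$. Each possible transaction $j$ has weights $y_j(h)\in[0,\,m(h)\,q_j(s(h))]$. We write $m(O)$ for the total size of a set $O$ of hubs and $M$ for the total size of all hubs. For some $Y\ge1$, we require:

1. Every $j$ satisfies $\sum_h y_j(h)\le Y$.
2. For every set $O$ of hubs, there is a set $B\subseteq[k]$ with $|B|\le m(O)$ such that every $j$ satisfies
$$\sum_{h\notin O}y_j(h)\ \ge\ \min\Big\{1,\sum_{b\notin B}a_j(b)\Big\}.$$

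The *cost* of the scheme is $YM$.

The weights route each transaction to hubs without reference to any other transaction. Condition 1 limits duplication. In Condition 2, $O$ stands for the hubs that turn out to be overloaded. They account for $m(O)$ of the planner's builders, and the other hubs must stand in for the rest.

**Lemma 5 (Hub bound).** *Suppose that $\mathcal A$ has a hub scheme of cost $\Gamma$. Let $W_y\le W$ be the equilibrium welfare from transactions with $\sum_hy_j(h)>0$. Then, for every $\varepsilon\in(0,1]$,*
$$\mathrm{OPT}(\mathcal A)\le(1+\varepsilon)\Big(W_y+\frac{8\Gamma}{\varepsilon K}\,W\Big).$$

The deviating builder moves to a random hub, subsamples its mempool according to the weights, and includes the most valuable survivors. This deviation is analyzed separately for each realization of $\mathcal J$, which is why correlation causes no difficulty.

### 3.2 The price of decentralization for general latencies

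**Theorem 6 (Welfare guarantee).** *For every instance, every $k\ge1$, and every $\varepsilon\in(0,1]$, each equilibrium with $K$ builders satisfies*
$$\mathrm{OPT}_k\le(1+\varepsilon)\Big(1+\frac{32\,k^{3/2}}{\varepsilon K}\Big)W .$$
*In particular, $W\ge(1-2\varepsilon)\mathrm{OPT}_k$ whenever $K\ge32k^{3/2}/\varepsilon^2$. Moreover,*
$$\mathrm{PoA}\le132\,K^{1/3}.$$

The proof splits transactions according to whether they reach more than about $\sqrt k$ of the planner's builders. Those that reach fewer cannot be duplicated much. Those that reach more can be spread over their receivers, and they are lost only if many receivers are full at once.

**Theorem 7 (Tightness for all reward rules).** *For all $C,k\ge1$ and $K\ge2$, there is an instance in which*
$$\mathrm{OPT}_k\ge(1-K^{-1/3})\,kC,$$
*while every communication-free profile with $K$ builders has*
$$W\le3K^{2/3}C .$$
*The instance has unit values, deterministic shortest-path latencies, and finitely supported order flow. For $k=K$, it has $\mathrm{PoA}\ge(K^{1/3}-1)/3$.*

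In the construction, a typical builder receives one batch of transactions whose other receiving regions are all overloaded. It also receives about $K^{1/3}$ decoy batches, each shared with many regions in the same position as its own. The builder knows exactly which regions receive each batch, but it cannot tell which regions are overloaded.

**Interpretation.** In the worst case, $K$ decentralized builders are worth $\Theta(K^{2/3})$ coordinated ones. A reward rule can only influence which communication-free profile is played. It therefore cannot avoid Theorem 7, even if it is tailored to the instance and pays subsidies.

The instance above has exponentially many regions. A polynomial loss does not require this.

**Proposition 8 (Networks of polynomial size).** *For every $C$ and infinitely many $K$, there is an instance with at most $K^3$ regions in which every communication-free profile has $W\le3K^{-1/14}\,\mathrm{OPT}_K$.*

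### 3.3 A dichotomy for network topologies

We next identify the networks on which a polynomial loss can occur.

**Definition 9 (Network instances).** Let $G$ be a connected graph with positive edge lengths and shortest-path distance $d$. An instance is *supported on $G$* if its regions are vertices of $G$ and, for every possible transaction $j$ and all regions $i,i'$,
$$d(x_j,i)\le d(x_j,i')\quad\Longrightarrow\quad q_j(i)\ge q_j(i').$$
We say that $G$ is *$\delta$-sparse*, where $\delta\ge1$, if every simple minor of $G$ with $n$ vertices has at most $\delta n$ edges.

The monotonicity condition allows deterministic latencies equal to $d$. It also allows $d$ multiplied by identically distributed positive noise, such as lognormal noise.

Planar graphs are 3-sparse. Great-circle distances between finitely many points are shortest-path distances in a planar graph: draw a shortest arc between every pair of points and add a vertex at each crossing.

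At a vertex $x$, rank the planner's builders by $d(x,s_b^*)$, breaking ties by index. For $R\subseteq[k]$, let $N(R)$ be the graph on $R$ that joins two builders if, at some vertex, they are the first two members of $R$ in this ranking.

**Lemma 10 (Few neighboring pairs).** *If $G$ is $\delta$-sparse, then $N(R)$ has at most $\delta|R|$ edges.*

**Theorem 11 (Sparse networks).** *Suppose that the instance is supported on a $\delta$-sparse graph. For all integers $k,t\ge1$ and every $\varepsilon\in(0,1]$, each equilibrium with $K$ builders satisfies*
$$(1-e^{-t/6})\,\mathrm{OPT}_k\le(1+\varepsilon)\Big(1+\frac{32\,\delta\,t\,k\log_2(2k)}{\varepsilon K}\Big)W .$$
*In particular, $\mathrm{PoA}=O(\delta\log 2K)$, and $O\big(\delta k\log(2k)\,\varepsilon^{-2}\log(2/\varepsilon)\big)$ builders suffice for $W\ge(1-\varepsilon)\mathrm{OPT}_k$.*

The proof samples the planner's locations at logarithmically many rates. Each sampled location becomes a hub that stands in for its neighbors. Lemma 10 bounds the expected total size of the hubs from one sample by $2\delta k$.

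**Theorem 12 (Dichotomy).** *Fix a capacity $C$ and a family $\mathcal G$ of connected graphs. Consider the worst-case price of decentralization over instances supported on members of $\mathcal G$, with arbitrary edge lengths.*

1. *If some graph is not a minor of any member of $\mathcal G$, the price is $O(\log K)$, with a constant that depends only on that graph.*
2. *Otherwise, the price is $\Theta(K^{1/3})$, and the lower bound holds for every communication-free profile.*

**Interpretation.** No family of topologies has a worst-case growth rate strictly between $\log K$ and $K^{1/3}$. Networks drawn without crossings on a fixed surface fall in the first case. Bounded degree is not enough: graphs of maximum degree three contain every graph as a minor, and so fall in the second.

### 3.4 Correlated demand and origin information

The polynomial lower bounds above use correlated order flow. The next result shows that they cannot hold for Poisson arrivals, which are used in the simulations of [1]. Put $\gamma_C:=C^Ce^{-C}/C!$.

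**Proposition 13 (Poisson order flow).** *If $\mathcal J$ is a Poisson process on the space of transactions, then for arbitrary latencies every equilibrium satisfies*
$$(1-\gamma_C)\,\mathrm{OPT}_k\le\Big(1+\frac kK\Big)W .$$
*Hence $\mathrm{PoA}\le2/(1-\gamma_C)\le2e/(e-1)$, and the first bound tends to 2 as $C\to\infty$.*

Call builders *blind* if their selection rules can read only values and identifiers. In this variant, the square-root rate of [4, 5] returns, even on a star with Poisson arrivals.

**Proposition 14 (Blind builders).** *For every $k\ge1$ and $\varepsilon\in(0,1]$, every equilibrium with $K$ blind builders satisfies*
$$\mathrm{OPT}_k\le(1+\varepsilon)\Big(1+\frac{8k^2}{\varepsilon K}\Big)W,$$
*and hence $\mathrm{OPT}_K\le36\sqrt K\,W$. Conversely, for all $C,k,K$, there is a Poisson instance supported on a star in which $\mathrm{OPT}_k\ge(1-1/e)kC$, while every blind communication-free profile has $W\le2\sqrt K\,C$.*

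## 4 Discussion

### 4.1 Implications for protocol design

With bounded blocks, the price of decentralization has an incentive component and an informational component. The first is at most 2, while the second can grow with the number of builders. Changing the reward rule can at most double the welfare of an equal-split equilibrium.

The informational loss responds to other design choices. Adding sub-blocks offsets it, with a logarithmic overhead on planar networks and a worst-case overhead of order $\sqrt k$ in general. Transaction metadata also matters. On a star with Poisson demand, hiding origins and emission times raises the loss from a constant to order $\sqrt K$. Designs that hide this metadata for privacy can therefore incur a welfare cost that no fee rule recovers.

### 4.2 Future work

**The planar rate.** We do not know whether the logarithm in Theorem 11 is necessary. The price on planar networks may be constant.

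**Limited communication.** Interaction is known to help in matching [5]. It would be useful to know how much one round of short load announcements helps when builders also know transaction origins.

**Strategic users.** Our lower bounds are informational, but our upper bounds take fees as given. Extending them to the bidding model of [2] remains open.

### 4.3 Scope and limitations

First, the results concern worst-case growth rates. We have not optimized constants, and Theorems 6 and 11 are not numerically informative for small committees.

Second, the upper bounds assume that origins and emission times are observed correctly, that receptions are conditionally independent, and that transactions have equal size and additive values. Theorem 11 also needs latency to be monotone in network distance, which Internet routing need not respect.

Third, a builder's selection rule cannot react to another builder's relocation. Our upper bounds do not cover a two-stage game with publicly observed locations. The lower bounds do cover it.

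Finally, as in [1], we study one round and do not model Sybil identities or collusion.

## 5 Conclusion

When sub-blocks are bounded and mempools are private, the worst-case price of decentralization in the builder region game grows from 2 to $\Theta(K^{1/3})$. Equal splitting attains this rate, and no reward rule improves it. For latencies that increase with network distance, a polynomial loss is possible exactly on the families of topologies that contain every graph as a minor. On all other families, a logarithmic factor of additional builders recovers any fixed fraction, less than one, of centralized welfare.

## A Omitted Proofs

We repeatedly use the inequality
$$\min\{1,z\}\le f+(1-f)z\qquad(z\ge0,\ 0\le f\le1).\tag{2}$$

### Proof of Lemma 1 and Remark 3

Let $U$ denote the left-hand side of the lemma, and suppose that builder $b$ switches to the given strategy. Given $\mathcal J$, its inclusions are independent of those of the other builders. The probability that none of the others includes $j$ is at least $1-f_j$. Hence the expected value of the transactions included only by $b$ is at least $U$.

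A sole includer is paid in full, so the equilibrium condition gives $u_b\ge U$. Summing over $b$ gives $KU\le W$. The same argument applies when only sole includers are paid, because then $\sum_bu_b\le W$.

Under pooling, each builder earns $W/K$. Let $W_{-b}$ be the welfare covered by the builders other than $b$. After the switch, welfare is at least $W_{-b}+U$, so the equilibrium condition gives $U\le W-W_{-b}$. The right-hand side is the value included only by $b$ in equilibrium. These values sum to at most $W$, so again $KU\le W$. ∎

### Proof of Corollary 2

The welfare of a random profile is an average over pure profiles, so it suffices to consider a pure one. Let $\pi_j^b$ be its inclusion probabilities. By the union bound, its welfare is at most $\mathbb E\sum_jV_j\min\{1,\sum_b\pi^b_j\}$. By (2) and Lemma 1, this is at most $W+K\cdot W/K=2W$. ∎

### Proof of Lemma 5

If there are no hubs, Condition 2 forces $a_j\equiv0$ and the claim is trivial. Otherwise, we proceed in three steps.

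**Step 1: The deviation.** Let $\kappa:=\varepsilon/(4Y)$. Order transactions by decreasing value, breaking ties by identifier.

The deviating builder chooses hub $h$ with probability $m(h)/M$ and locates at $s(h)$. It marks each received transaction $j$ independently with probability
$$\frac{\kappa\,y_j(h)}{m(h)\,q_j(s(h))}\le1 .$$
It includes the first $C$ marked transactions, or all of them if there are fewer.

Given $\mathcal J$ and $h$, transactions are marked independently, with probabilities
$$z_j(h):=\frac{\kappa\, y_j(h)}{m(h)}.$$
Let $\pi_j(h)\le z_j(h)$ be the corresponding probability that $j$ is included. Define
$$\alpha_j:=\frac2\kappa\sum_hm(h)\,\pi_j(h).$$
Then $\alpha_j\le2\sum_hy_j(h)\le2Y$. In the notation of Lemma 1, $\alpha_j=(2M/\kappa)\pi_j$.

Transactions of zero weight have $\alpha_j=0$. Applying (2) to the others and using Lemma 1 gives
$$\mathbb E\Big[\sum_jV_j\min\{1,\alpha_j\}\Big]\le W_y+\frac{2M}{\kappa}\cdot\frac WK=W_y+\frac{8\Gamma}{\varepsilon K}W.\tag{3}$$

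**Step 2: A bound at each value threshold.** Fix $\mathcal J$ and $v>0$. Put
$$\mathcal J_v:=\{j\in\mathcal J:V_j\ge v\},\qquad X_v:=\sum_{j\in\mathcal J_v}\min\{1,\alpha_j\}.$$
The set $\mathcal J_v$ is a prefix of the order. Call a hub $h$ *overloaded* if $\sum_{j\in\mathcal J_v}z_j(h)>C/2$, and let $O$ be the set of overloaded hubs.

Suppose that the marking probabilities at $h$ of the transactions before $j$ sum to at most $C/2$. By Markov's inequality, fewer than $C$ of them are marked with probability at least $1/2$. This event is independent of the mark on $j$, so
$$\pi_j(h)\ge z_j(h)/2.\tag{4}$$

If $h\in O$, then (4) applies to every transaction in the shortest prefix whose marking probabilities sum to more than $C/2$. This prefix lies in $\mathcal J_v$, so $\sum_{j\in\mathcal J_v}\pi_j(h)\ge C/4$. Since $\min\{1,\alpha_j\}\ge\alpha_j/(2Y)$, we obtain
$$X_v\ge\frac1{2Y}\cdot\frac2\kappa\cdot m(O)\cdot\frac C4=\frac{C\,m(O)}{\varepsilon}.\tag{5}$$

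If $h\notin O$, then (4) applies to every $j\in\mathcal J_v$. Hence $\alpha_j\ge\sum_{h\notin O}y_j(h)$ for these $j$. Let $B$ be the set that Condition 2 provides for $O$. Then
$$X_v\ge\sum_{j\in\mathcal J_v}\min\Big\{1,\sum_{b\notin B}a_j(b)\Big\}.\tag{6}$$

**Step 3: Comparison with the planner.** The set $B$ depends on $\mathcal J$ and $v$, but not on any reception. The planner assigns at most $C|B|$ transactions to builders in $B$. By (5), $C|B|\le\varepsilon X_v$.

The planner can assign $j$ to a builder only if that builder receives $j$. Given $\mathcal J$, the probability that it assigns $j$ along $\mathcal A$ to a builder outside $B$ is therefore at most $\min\{1,\sum_{b\notin B}a_j(b)\}$.

By (6), the expected number of transactions of $\mathcal J_v$ assigned along $\mathcal A$ is at most $(1+\varepsilon)X_v$. Integrating over $v>0$ and taking the expectation over $\mathcal J$ gives
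$$\mathrm{OPT}(\mathcal A)\le(1+\varepsilon)\,\mathbb E\Big[\sum_jV_j\min\{1,\alpha_j\}\Big].$$
Together with (3), this proves the lemma. ∎

### Proof of Theorem 6

Let $d_j:=\sum_{b\in[k]}q_j(s_b^*)$. Call $j$ *narrow* if $d_j\le2\sqrt k$ and *wide* otherwise. We construct one hub scheme for the pairs with narrow $j$ and one for the pairs with wide $j$. In both, the hubs are the indices $b\in[k]$, located at $s_b^*$. Transactions of the other class get weight zero.

**Narrow transactions.** Take $m(b)=1$, $y_j(b)=q_j(s_b^*)$, and $Y=2\sqrt k$. Condition 1 holds by the definition of narrow, and Condition 2 holds with $B=O$. The cost is $2k^{3/2}$.

**Wide transactions.** Take $m(b)=\sqrt k$, $y_j(b)=2q_j(s_b^*)/d_j$, and $Y=2$. The weights are admissible because $2/d_j\le1\le m(b)$, and they sum to 2.

If $|O|\le\sqrt k$, the weight of a wide transaction on $O$ is at most $2\sqrt k/d_j<1$. Its weight outside $O$ is then at least 1, so Condition 2 holds with $B=\emptyset$. If $|O|>\sqrt k$, then $m(O)>k$ and Condition 2 holds with $B=[k]$. The cost is again $2k^{3/2}$.

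**Combining the schemes.** The two classes are disjoint, so the two terms $W_y$ sum to at most $W$. Adding the two bounds from Lemma 5 proves the main inequality.

If $K\ge32k^{3/2}/\varepsilon^2$, it gives $W\ge(1+\varepsilon)^{-2}\mathrm{OPT}_k\ge(1-2\varepsilon)\mathrm{OPT}_k$.

Finally, take $\varepsilon=1$ and $k=\lfloor K^{2/3}\rfloor\ge K^{2/3}/2$. Then $\mathrm{OPT}_k\le66W$, and (1) gives $\mathrm{OPT}_K\le132K^{1/3}W$. ∎

### Proof of Theorem 7

Put $p:=K^{-1/3}$, $Q:=\lfloor K^{2/3}\rfloor$, and $L:=Q+\lceil k/p\rceil$.

**The network.** There are $k$ *centers*, numbered $1,\dots,k$. For every nonempty $A\subseteq[k]$ and every *tag* $\tau\in[L]$, there is a *source* $(A,\tau)$. It is joined to each center in $A$ by an edge of length 1. Every vertex is a region, latency equals distance, and $\Delta=3/2$.

A *burst* from $(A,\tau)$ consists of $C$ transactions of value 1, emitted at time 0, with identifiers $(\tau,1),\dots,(\tau,C)$. It reaches exactly its own source and the centers in $A$.

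**The order flow.** Draw independent sets $A_0,A_1,\dots,A_Q\subseteq[k]$, each containing every center independently with probability $p$. Independently, draw a uniformly random sequence of distinct tags $\tau_1,\dots,\tau_Q,\tau'_1,\dots,\tau'_k$.

- For each $\ell\in[Q]$ with $A_\ell\ne\emptyset$, the source $(A_\ell,\tau_\ell)$ emits a *decoy* burst.
- For each center $i\notin A_0$, the source $(A_0\cup\{i\},\tau_i')$ emits a *target* burst.

**The planner.** Place one builder at each center. Each center $i\notin A_0$ includes its own target burst. Hence $\mathrm{OPT}_k\ge(1-p)kC$.

**Decentralized builders.** It suffices to consider a pure profile. All decoys together are worth at most $QC$. We show that each builder includes at most $2pC$ target transactions in expectation.

A builder at a source $(A,\tau)$ receives a target only if $\tau$ is one of the $k$ tags $\tau_i'$. This has probability $k/L\le p$.

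Now consider a builder at center $i$. The event $i\in A_0$ has probability $p$ and contributes at most $pC$. Condition on $i\notin A_0$ and on the set $S:=\{\ell\in[Q]:i\in A_\ell\}$. The builder receives exactly $|S|+1$ bursts, namely its own target and the decoys indexed by $S$.

Under this conditioning, the sets $A_0\cup\{i\}$ and $A_\ell$, for $\ell\in S$, are independent and identically distributed. Each contains $i$ and contains every other center independently with probability $p$. Their tags form an independent uniform sequence of distinct tags. The $|S|+1$ sources are therefore exchangeable.

Consequently, given the mempool, each received burst is equally likely to be the target. Any selection of at most $C$ transactions contains at most $C/(|S|+1)$ target transactions in expectation. Since $|S|$ is binomial with parameters $Q$ and $p$,
$$\mathbb E\frac1{|S|+1}=\frac{1-(1-p)^{Q+1}}{(Q+1)p}\le\frac1{(Q+1)p}\le p.\tag{7}$$

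Thus each builder includes at most $2pC$ target transactions in expectation, and
$$W\le QC+2pKC\le3K^{2/3}C.$$
The order flow has finite support, so an equilibrium exists. Taking $k=K$ gives the bound on $\mathrm{PoA}$. ∎

### Proof of Proposition 8

Let $n$ be a positive multiple of 12, and put $\rho:=2^{n/12}$. The Gilbert–Varshamov bound gives at least $2^{(1-H_2(1/4))n}\ge2^{n/6}=\rho^2$ binary words of length $n$ at pairwise distance at least $n/4$, where $H_2$ is the binary entropy.

Take $\rho^2$ of these words, and identify a word $c$ with the set $\{(i,c_i):i\in[n]\}$. This yields a family $\mathcal S$ of $n$-element subsets of $U:=[n]\times\{0,1\}$, with $|S\setminus S'|\ge n/4$ for distinct members.

The centers are the pairs $(S,w)$ with $S\in\mathcal S$ and $w\in\{0,1\}^S$. Let $K:=\rho^22^n=\rho^{14}$ be their number. The sources are the pairs $(z,\tau)$ with $z\in\{0,1\}^U$ and $\tau\in[\rho K]$. A source $(z,\tau)$ is joined to the center $(S,w)$ when $z|_S=w$. There are $\rho^{39}+\rho^{14}\le K^3$ regions. Edge lengths, the deadline, and bursts are as in the preceding proof, and bursts again get distinct uniformly random tags.

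For each $S$, draw $g_S\in\{0,1\}^{U\setminus S}$ uniformly and independently. For each center $(S,w)$, emit a target burst with $z=(w,g_S)$. Also emit $\rho2^n=K/\rho$ decoy bursts with independent uniform $z$. Each center can include its own target, so $\mathrm{OPT}_K=KC$.

A builder at a source receives a target with probability at most $1/\rho$. A builder at $(S,w)$ receives another center's target only if, for some $S'\ne S$, the string $g_{S'}$ agrees with $w$ on $S\setminus S'$. This event has probability at most $\rho^22^{-n/4}=1/\rho$. It is independent of $g_S$, the decoys, and the tags.

Outside this event, the builder receives its own target and a binomial number of decoys, with parameters $\rho2^n$ and $2^{-n}$. Their strings are independent and uniform on $\{z:z|_S=w\}$. By exchangeability and the calculation in (7), the builder includes at most $C/\rho$ target transactions in conditional expectation.

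Adding the decoys gives $W\le KC/\rho+2KC/\rho=3K^{-1/14}\,\mathrm{OPT}_K$. ∎

### Proof of Lemma 10

Suppose that $y$ lies on a shortest path from $x$ to $s_a^*$. For any builder $c$,
$$d(y,s_a^*)=d(x,s_a^*)-d(x,y),\qquad d(y,s_c^*)\ge d(x,s_c^*)-d(x,y).$$
Hence, if $a$ precedes $c$ at $x$, it also precedes $c$ at $y$.

For $a\in R$, let the *cell* of $a$ be the set of vertices at which $a$ is first among $R$. By the observation above, a nonempty cell is connected and contains $s_a^*$. Let $r$ be the number of nonempty cells. Contracting them gives a minor of $G$, so at most $\delta r$ pairs of cells are adjacent.

Consider an edge $\{a,b\}$ of $N(R)$, with $a$ first and $b$ second at some vertex $x$. Along a shortest path from $x$ to $s_b^*$, builder $b$ precedes every member of $R\setminus\{a,b\}$. The path therefore stays in the cells of $a$ and $b$.

If the cell of $b$ is nonempty, the path ends in it, and the two cells are adjacent. If it is empty, then $a$ is first at $s_b^*$, so $b$ determines the edge. In total, there are at most $\delta r+(|R|-r)\le\delta|R|$ edges. ∎

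### Proof of Theorem 11

We construct a random hub scheme. A *scale* is a power of two $n$ with $1\le n\le k$. There are at most $\log_2(2k)$ scales, and each rank in $[k]$ lies in $[n,2n)$ for exactly one scale.

**Step 1: Hubs and their total size.** For each scale $n$, draw $t$ independent samples $R\subseteq[k]$. Each sample contains every builder independently with probability $\phi:=1/(2n)$.

For each sample $R$ and each $a\in R$, create a separate hub $h$ at $s_a^*$. Give it size $m(h):=|B_h|$, where
$$B_h:=\{a\}\cup\big\{b\notin R:\{a,b\}\text{ is an edge of }N(R\cup\{b\})\big\}.$$

Let $g_b$ be the degree of $b$ in $N(R\cup\{b\})$. It is independent of the event $b\in R$. By Lemma 10,
$$\phi\sum_b\mathbb E\,g_b=\mathbb E\sum_{b\in R}g_b\le2\delta\,\mathbb E|R|=2\delta\phi k .$$
The hubs of one sample have total size $|R|+\sum_{b\notin R}g_b$. Its expectation is at most $\phi k+(1-\phi)2\delta k\le2\delta k$. Summing over samples gives
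$$\mathbb E\,M\le2\delta\,t\,k\log_2(2k).\tag{8}$$

**Step 2: Most of the planner's value is retained.** A sample at scale $n$ *serves* a vertex $x$ if it contains exactly one builder of rank less than $2n$ at $x$, and that builder $a$ has rank at most $n$. This has probability at least
$$n\cdot\frac1{2n}\Big(1-\frac1{2n}\Big)^{2n-2}\ge\frac1{2e}>\frac16 .$$

In that case, for every other builder $b$ of rank less than $2n$, the first two members of $R\cup\{b\}$ at $x$ are $a$ and $b$. The set $B_h$ of the hub at $a$ therefore contains all builders of rank less than $2n$. In particular, $m(h)\ge n$.

Call the scale $n$ *good for $x$* if one of its samples serves $x$. Let $h(x,n)$ be the hub obtained from the first such sample. Let $\mathcal A$ consist of the pairs $(j,b)$ such that the rank of $b$ at $x_j$ lies in $[n,2n)$ for a scale $n$ that is good for $x_j$.

Each pair belongs to $\mathcal A$ with probability at least $1-e^{-t/6}$. The samples are independent of the order flow and the planner's assignment, so
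$$\mathbb E\,\mathrm{OPT}(\mathcal A)\ge(1-e^{-t/6})\,\mathrm{OPT}_k.\tag{9}$$

**Step 3: Weights.** Fix the samples and a transaction $j$. Let $q_{j,n}$ be the probability that the builder of rank $n$ at $x_j$ receives $j$, and put
$$w_{j,n}:=\min\{1,n\,q_{j,n}\}.$$

Go through the scales that are good for $x_j$ from largest to smallest. *Keep* each in turn, and stop once the kept values $w_{j,n}$ sum to at least 1. Set $y_j(h(x_j,n)):=w_{j,n}$ for each kept scale, and set all other weights to zero.

The hub $h(x_j,n)$ has size at least $n$ and is located at a builder of rank at most $n$. By monotonicity, its reception probability is at least $q_{j,n}$, so the weights are admissible. They sum to at most 2, so Condition 1 holds with $Y=2$.

**Step 4: Condition 2.** Given a set $O$ of hubs, take $B:=\bigcup_{h\in O}B_h$. Then $|B|\le m(O)$.

Fix $j$. If none of its kept hubs is in $O$ and its weights sum to at least 1, the condition is immediate. Otherwise, let $n_0$ be the largest kept scale whose hub is in $O$, or $n_0=0$ if there is none. In either case, every good scale $n>n_0$ is kept and has its hub outside $O$. Also, $B$ contains every builder of rank less than $2n_0$.

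At most $n$ builders have rank in $[n,2n)$, and each receives $j$ with probability at most $q_{j,n}$. Hence
$$\min\Big\{1,\sum_{b\notin B}a_j(b)\Big\}\le\min\Big\{1,\sum_{\text{good }n>n_0}n\,q_{j,n}\Big\}\le\sum_{\text{good }n>n_0}w_{j,n}\le\sum_{h\notin O}y_j(h).$$

**Step 5: Averaging.** For every outcome of the samples, we have a hub scheme for $\mathcal A$ of cost $2M$. Apply Lemma 5, take expectations over the samples, and substitute (8) and (9). This proves the main inequality.

For the bound on $\mathrm{PoA}$, take $k=K$ and $t=\varepsilon=1$. For the last claim, apply the inequality with $\varepsilon/3$ in place of $\varepsilon$ and $t=\lceil6\ln(3/\varepsilon)\rceil$. If $K\ge288\,\delta\,t\,k\log_2(2k)/\varepsilon^2$, then
$$W\ge\frac{1-\varepsilon/3}{(1+\varepsilon/3)^2}\,\mathrm{OPT}_k\ge(1-\varepsilon)\,\mathrm{OPT}_k .$$
∎

### Proof of Theorem 12

Mader [16] proved that, for every graph $F$, there is a constant $\delta_F$ such that every simple $n$-vertex graph without an $F$ minor has at most $\delta_Fn$ edges. Minors of such graphs also exclude $F$. Part 1 therefore follows from Theorem 11.

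In Part 2, the upper bound is Theorem 6. For the lower bound, let $F$ be the network in the proof of Theorem 7, with $k=K$. Some $G\in\mathcal G$ contains $F$ as a minor. That is, $G$ has disjoint connected *branch sets*, one for each vertex of $F$, and an edge between the corresponding branch sets for each edge of $F$.

Choose a spanning tree in each branch set. Give the tree edges positive lengths whose total over all trees is at most $1/4$. For each edge of $F$, give one corresponding edge of $G$ length 1. Give all remaining edges length 2. Place each source at a vertex of its branch set, let every vertex of $G$ be a region, and keep $\Delta=3/2$.

A path of length at most $3/2$ uses no edge of length 2 and at most one edge of length 1. A burst therefore reaches exactly the branch set of its source and the branch sets of the centers adjacent to it in $F$. Every vertex of $G$ receives either nothing or the same transactions as a vertex of $F$. The bounds of Theorem 7 carry over. ∎

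### Proof of Proposition 13

Let $\mu$ be the intensity measure of $\mathcal J$. Let $\mu_b$ be the mean measure of the transactions that the planner assigns to builder $b$, and let $\lambda_b\le C$ be its total mass.

An assigned transaction must have been received, and no transaction is assigned twice. Hence $\mu_b$ has a density $y_b$ with respect to $\mu$, which we may choose so that
$$y_b(j)\le q_j(s_b^*),\qquad\sum_by_b(j)\le1 .$$

For each $b$ with $\lambda_b>0$, consider the following strategy. Locate at $s_b^*$ and mark each received transaction independently with probability $y_b(j)/q_j(s_b^*)$. If $Z$ transactions are marked, include $\min\{Z,C\}$ of them, chosen uniformly at random.

The marked transactions form a Poisson process with intensity $\mu_b$. Thus $Z$ is Poisson with mean $\lambda_b$, and given $Z$ the marked transactions are independent draws from $\mu_b/\lambda_b$. The expected included value is
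$$\frac{\mathbb E\min\{Z,C\}}{\lambda_b}\int V\,d\mu_b .$$

The function $\lambda\mapsto\mathbb E\min\{\mathrm{Poi}(\lambda),C\}$ vanishes at zero. It is concave, because its derivative $\Pr(\mathrm{Poi}(\lambda)<C)$ is decreasing. At $\lambda=C$, it equals $C(1-\gamma_C)$. The fraction above is therefore at least $1-\gamma_C$.

The inclusion probabilities of these strategies satisfy $\sum_b\pi_j^b\le\sum_by_b(j)\le1$. By (2) and Lemma 1,
$$(1-\gamma_C)\,\mathrm{OPT}_k\le\mathbb E\sum_jV_j\sum_b\pi_j^b\le W+\frac kKW .$$
Finally, $\gamma_C$ decreases from $\gamma_1=1/e$ to zero. ∎

### Proof of Proposition 14

**Upper bound.** Use the narrow scheme from the proof of Theorem 6 for all transactions, with $Y=k$. Its cost is $k^2$. The resulting deviation marks every received transaction with the same probability $\kappa$ and selects by value and identifier. A blind builder can use it, so Lemma 5 gives the stated inequality. Taking $\varepsilon=1$ and $k=\lfloor\sqrt K\rfloor$, and applying (1), gives $\mathrm{OPT}_K\le36\sqrt K\,W$.

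**Lower bound.** Take a star with $k$ leaves and edges of length 1. Latency equals distance, and $\Delta=3/2$. The center emits a Poisson number of transactions with mean $\sqrt K\,C$ at time 0. Each leaf independently emits a Poisson number with mean $C$ at time 1. All values are 1, and identifiers are independent and uniform on $[0,1]$.

A leaf's transactions reach only that leaf, while the center's transactions reach every vertex. With one builder per leaf, the planner obtains at least $kC(1-\gamma_C)\ge(1-1/e)kC$.

Now consider a blind builder at a leaf. Given what it sees, each of its transactions originated at that leaf with probability $1/(1+\sqrt K)$. It therefore includes at most $C/\sqrt K$ leaf transactions in expectation. A builder at the center includes none. Adding the total value emitted by the center gives
$$W\le\sqrt K\,C+K\cdot\frac{C}{\sqrt K}=2\sqrt K\,C .$$
∎
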